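\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{upgreek}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathfrak X}
\newcommand{\UU}{\mathfrak U}
\newcommand{\GG}{\mathfrak G}
\newcommand{\g}{\mathfrak g}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Dom}{\operatorname{Dom}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Flows of Integrable Symmetries of Analytic Diffieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

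\begin{abstract}
On the diffiety of an analytic control system, Kaminski and Ollivier~\cite{KO} associate a one parameter pseudogroup of local automorphisms of a dense open set to every nonzero integrable infinitesimal symmetry. We give a short proof of their theorem, which uses only Cauchy's theorem for analytic ordinary differential equations and the identity theorem. It consists in replacing the derivatives of high order by constants. No rank condition occurs, so that the flow is obtained at every point of the diffiety. We show by examples that the dense open set is still needed for one axiom, locality, and that the parameter sets must be required to be neighborhoods of $0$ rather than open.
\end{abstract}

\section*{Introduction}

In Vinogradov's theory of diffieties~\cite{KLV}, a control system $\dot x=f(x,u)$ becomes a vector field $\uptau$ on a space whose coordinates are the states, the controls and all the derivatives of the controls~\cite{FLMR}. An infinitesimal symmetry is a second field $\updelta$ that commutes with $\uptau$. As the dimension is infinite, $\updelta$ need not have a flow. Kaminski and Ollivier call it \emph{integrable} when its iterates on the states and the controls have bounded order. Their main theorem~\cite[th.~2.9 and~2.12]{KO} says that, for analytic data, a nonzero integrable symmetry generates a one parameter pseudogroup of diffiety isomorphisms on a dense open set. Our purpose is to give a simpler proof of it.

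The link between flows and finiteness conditions is older. Integrable fields on infinitely prolonged equations were studied by Chetverikov~\cite{Che86,Che91}. Tryhuk, Chrastinov\'a and Dlouh\'y~\cite{TCD} characterize by such conditions the generators of smooth local group actions in infinite dimension. To our knowledge, these works rest, as does~\cite{KO}, on finding a finite family of functions on which the field induces a closed system of differential equations. In~\cite{KO}, one selects functionally independent iterates by a rank argument, discards the points where the rank drops, and closes the system by the implicit function theorem. The construction is repeated for every function on the diffiety, and the resulting solutions are then shown to be compatible.
\bigskip

We do not look for a closed system. Let $e$ bound the order of the iterates. If we keep the components of $\updelta$ along the coordinates of order at most $e$, and give constant values to all the other coordinates, we get a field $D$ in finite dimension. This field is in general not a projection of $\updelta$, but \emph{it has the same iterates as $\updelta$ on the states and the controls}. These components of its flow therefore have the right Taylor series, and their $\uptau$-derivatives provide all the others. The argument works at every point. It relies on analyticity, which is also assumed in~\cite{KO}, and we claim nothing in the smooth case.

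The remaining ingredients are classical. The Taylor series of a flow goes back to Lie~\cite[\S~4.2.1]{Lie}, and its compatibility with substitution is Gr\"obner's commutation theorem~\cite{Gro}. Prolongation by $\uptau$ is also used in~\cite[lem.~2.7]{KO}. Local flows are glued much as on a manifold of finite dimension~\cite[chap.~9]{Lee}. We prove what we need of these facts, and use no result of~\cite{KO}.
\bigskip

Section~\ref{sec::framework} fixes the definitions. In section~\ref{sec::auto}, prop.~\ref{prop::local} contains the argument just described, th.~\ref{th::morphism} shows that the flow consists of diffiety isomorphisms, and th.~\ref{th::main} checks the pseudogroup axioms. Two clauses of these axioms, as printed in~\cite{KO}, cannot be taken literally: the openness of the parameter sets, and an equality between parameter sets in the inverse axiom. We give their reading in rem.~\ref{rem::reading}, and the counterexample in subsec.~\ref{subsec::examples}.

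\section{Theoretical framework}\label{sec::framework}

\subsection{Analytic diffieties}

Let $E=\R^n\times(\R^m)^{\N}$, with the product topology and the coordinates $x_i$ and $u_j^{(\ell)}$, where $u_j^{(0)}=u_j$. We give order $0$ to $x_i$ and order $\ell$ to $u_j^{(\ell)}$, and we denote by $\pi_r$ the projection on the coordinates of order at most $r$. The letter $w$ stands for any coordinate, and $z$ for one of the $x_i$ or $u_j$. A \emph{box} is a product of open intervals, all but finitely many of which are equal to $\R$.

A function on an open subset of $E$ or of $\R\times E$ is \emph{analytic} if, near each point, it is an analytic function of finitely many coordinates. A map is analytic if its components are. Such maps are continuous and stable under composition. A function on an open set $U\subset E$ has \emph{order at most $r$} if it factors through $\pi_r$, and $\mathcal O(U)$ is the ring of analytic functions of finite order. A \emph{vector field} on $U$ is a derivation $\sum_w a_w\partial_w$ with $a_w\in\mathcal O(U)$. It acts on functions of $(s,\eta)\in\R\times U$ with $s$ as a parameter.

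\begin{definition}
The diffiety of an analytic system $\dot x=f(x,u)$ is an open set $\X\subset E$ on which $f$ is defined, together with the Cartan field
$$
\uptau=\sum_{i=1}^n f_i(x,u)\,\partial_{x_i}+\sum_{j=1}^m\sum_{\ell\in\N}u_j^{(\ell+1)}\partial_{u_j^{(\ell)}}.
$$
A map $g:U\to V$ between open subsets of $\X$ is a \emph{diffiety morphism} if $F\circ g\in\mathcal O(U)$ and $\uptau(F\circ g)=(\uptau F)\circ g$ for all $F\in\mathcal O(V)$.
\end{definition}

We assume neither accessibility nor any rank condition on $f$. Time varying systems are thus included, by taking the time as a state. The case $n=0$, $\X=E$ is the trivial diffiety $\mathbb T^m$.

We shall use two classical theorems. By \emph{Cauchy's theorem}~\cite[\S~1.8]{Nar}, an analytic vector field on an open subset of $\R^N$ has, near each point, a local flow that is analytic jointly in the time and the initial point. By the \emph{identity theorem}, an analytic function on a connected open subset of $\R^N$ is zero if its Taylor series at one point is zero. Applying it in small boxes, one sees that an analytic function on a connected open subset of $E$ is zero if it vanishes near one point.

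\subsection{Integrable symmetries and local flows}

\begin{definition}[{\cite[def.~2.3]{KO}}]
An \emph{infinitesimal symmetry} is a vector field $\updelta$ on $\X$ with $[\updelta,\uptau]=0$. It is \emph{integrable} if there is $e\in\N$ such that all the functions $\updelta^kx_i$ and $\updelta^ku_j$, $k\in\N$, have order at most $e$.
\end{definition}

\begin{definition}
An \emph{integral curve} of $\updelta$ is an analytic map $\gamma$ from an open interval to $\X$ such that $(w\circ\gamma)'=(\updelta w)\circ\gamma$ for all $w$. Let $J\ni0$ be an open interval and $U\subset\X$ an open set. An analytic map $\Phi:J\times U\to\X$ is a \emph{local flow} if each $\Phi(\cdot,\eta)$ is an integral curve with $\Phi(0,\eta)=\eta$.
\end{definition}

Along an integral curve, the chain rule gives $(F\circ\gamma)^{(k)}=(\updelta^kF)\circ\gamma$ for every analytic $F$. So two integral curves that agree at one time have the same Taylor series there, and agree wherever both are defined. We refer to this as \emph{uniqueness}. For the same reason, a local flow satisfies Lie's formula
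\begin{equation}\label{eq::Lie}
\partial_s^k(F\circ\Phi)\big|_{s=0}=\updelta^kF,\qquad k\in\N.
\end{equation}

\begin{lemma}\label{lem::Lie}
An analytic map $\Phi:J\times U\to\X$ that satisfies~\eqref{eq::Lie} whenever $F$ is a coordinate is a local flow.
\end{lemma}
\begin{proof}
The case $k=0$ gives $\Phi(0,\eta)=\eta$. For any analytic $F$, the chain rule expresses both sides of~\eqref{eq::Lie} by the same polynomial in the partial derivatives of $F$ and the functions $\partial_s^p(w\circ\Phi)|_{s=0}=\updelta^pw$. So~\eqref{eq::Lie} holds for all $F$. Taking $F=\updelta w$, we find that $(\updelta w)\circ\Phi$ and $\partial_s(w\circ\Phi)$ have the same Taylor series in $s$. They are therefore equal.
\end{proof}

\section{Local automorphisms generated by a symmetry}\label{sec::auto}

From now on, $\updelta$ is an integrable symmetry of $\X$, and $e$ bounds the order of the $\updelta^kz$.

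\subsection{Construction of the flow}

\begin{proposition}\label{prop::local}
For every $\eta\in\X$, there is a local flow $\Phi:J\times U\to\X$ with $\eta\in U$.
\end{proposition}
\begin{proof}
Let $B\subset\X$ be a box containing $\eta$. We identify the functions on $\pi_eB$ with the functions of order at most $e$ on $B$. Let $\iota:\pi_eB\to B$ complete a point by the coordinates of $\eta$ of order greater than $e$, and set
$$
D:=\sum_{\ord w\le e}\big((\updelta w)\circ\iota\big)\,\partial_w .
$$
This is an analytic field on $\pi_eB$, which has finite dimension. If $F$ has order at most $e$, then $DF=(\updelta F)\circ\iota$. If $\updelta F$ also has order at most $e$, this reads $DF=\updelta F$. By integrability and induction on $k$,
$$
D^kz=\updelta^kz\qquad\text{for all }k\in\N\text{ and }z\in\{x_1,\dots,x_n,u_1,\dots,u_m\}.
$$
By Cauchy's theorem, $D$ has an analytic local flow $\psi$ on some $J\times V$ with $\pi_e\eta\in V$. Let $U:=B\cap\pi_e^{-1}V$, and define an analytic map $\Phi:J\times U\to E$ by
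$$
x_i\circ\Phi:=x_i\circ\psi,\qquad u_j^{(\ell)}\circ\Phi:=\uptau^\ell(u_j\circ\psi).
$$
As $\uptau$ commutes with $\partial_s$ and with $\updelta$, Lie's formula for $\psi$ gives
$$
\partial_s^k\,\uptau^\ell(z\circ\psi)\big|_{s=0}=\uptau^\ell D^kz=\uptau^\ell\updelta^kz=\updelta^k\uptau^\ell z .
$$
So $\Phi$ satisfies~\eqref{eq::Lie} for all the coordinates. In particular $\Phi(0,\eta)=\eta$, and by continuity we may shrink $J$ and $U$ so that $\Phi$ takes its values in $\X$. We conclude by lem.~\ref{lem::Lie}.
\end{proof}

By uniqueness, any two local flows agree on their common domain. The union of all of them is thus an analytic map $\phi:(s,\eta)\mapsto\phi_s(\eta)$, defined on an open set $W\subset\R\times\X$. We write
$$
I(\eta):=\{s\mid(s,\eta)\in W\},\qquad\X_s:=\{\eta\mid(s,\eta)\in W\}.
$$
Each $I(\eta)$ is an open interval containing $0$, on which $s\mapsto\phi_s(\eta)$ is an integral curve.

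\begin{lemma}\label{lem::group}
Every integral curve $\gamma$ with $\gamma(0)=\eta$ is a restriction of $s\mapsto\phi_s(\eta)$. Moreover, for $s\in I(\eta)$,
\begin{equation}\label{eq::group}
I(\phi_s(\eta))=I(\eta)-s,\qquad\text{and}\qquad\phi_t(\phi_s(\eta))=\phi_{s+t}(\eta)\quad\text{for }t\in I(\eta)-s.
\end{equation}
\end{lemma}
\begin{proof}
Let $s\in I(\eta)$ and $t\in I(\phi_s(\eta))$. Choose local flows $\Phi$ on $J\times U\ni(s,\eta)$ and $\Phi'$ on $J'\times U'\ni(t,\phi_s(\eta))$, and shrink $U$ so that $\Phi(s,U)\subset U'$. By uniqueness, $\Phi$ and $(\sigma,\xi)\mapsto\Phi'(\sigma-s,\Phi(s,\xi))$ glue to a local flow on $(J\cup(s+J'))\times U$. Hence
\begin{equation}\label{eq::incl}
s+I(\phi_s(\eta))\subset I(\eta).
\end{equation}
Now fix $s$ in the domain of $\gamma$. For $s'$ close to $s$, the points $(s'-s,\gamma(s))$ and $(s-s',\gamma(s'))$ lie in the open set $W$, and by uniqueness $\phi$ maps them to $\gamma(s')$ and $\gamma(s)$. Applying~\eqref{eq::incl} to both, we get $s'+I(\gamma(s'))=s+I(\gamma(s))$. The interval $s+I(\gamma(s))$ is thus locally constant in $s$, hence equal to $I(\eta)$. It contains $s$, so $I(\eta)$ contains the domain of $\gamma$. The choice $\gamma(s)=\phi_s(\eta)$ gives the first equality in~\eqref{eq::group}, and the rest follows from uniqueness.
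\end{proof}

\begin{theorem}\label{th::morphism}
For every $s\in\R$, the map $\phi_s:\X_s\to\X_{-s}$ is a diffiety isomorphism, with inverse $\phi_{-s}$. If $F$ has order at most $r$, then $F\circ\phi_s$ has order at most $r+e$.
\end{theorem}
\begin{proof}
By~\eqref{eq::group}, the analytic maps $\phi_s$ and $\phi_{-s}$ are inverse to each other. By~\eqref{eq::Lie}, the $k$-th derivative in $s$ of $\uptau(w\circ\phi)-(\uptau w)\circ\phi$ at $s=0$ is $\uptau\updelta^kw-\updelta^k\uptau w=0$. So this function vanishes on $W$, and the chain rule gives $\uptau(F\circ\phi_s)=(\uptau F)\circ\phi_s$ for every analytic $F$.

A coordinate of order $\ell$ can be written $w=\uptau^\ell z$, so that all the $\updelta^kw=\uptau^\ell\updelta^kz$ have order at most $\ell+e$. If $\eta,\eta'\in\X_s$ have the same image under $\pi_{\ell+e}$, then $w(\phi_t(\eta))$ and $w(\phi_t(\eta'))$ have the same Taylor series at $t=0$, and so agree at $t=s$. This proves the bound on the order.
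\end{proof}

\subsection{The one parameter pseudogroup}

The next definition gathers the axioms of~\cite[def.~2.10]{KO}.

\begin{definition}\label{def::pseudogroup}
i) A \emph{pseudogroup} on an open set $\UU\subset\X$ is a set $\GG$ of diffiety isomorphisms between open subsets of $\UU$ with the following properties.
\begin{itemize}
\item[a)] \emph{Stability.} It contains the identity of every open subset, and is stable under restriction to open subsets, inversion, and composition (taken where it is defined).
\item[b)] \emph{Locality.} A homeomorphism between open subsets of $\UU$ belongs to $\GG$ if its domain is connected and is covered by open sets on which it restricts to elements of $\GG$.
\end{itemize}
ii) It is a \emph{one parameter pseudogroup} if each open $U\subset\UU$ is given an interval $\Dom(U)\ni0$ and elements $\g_U(s)\in\GG$ with domain $U$, for $s\in\Dom(U)$, such that $\g_U(0)=\mathrm{Id}_U$ and the following hold.
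\begin{itemize}
\item[c)] \emph{Existence.} Every point lies in some $U$ for which $\Dom(U)$ is a neighborhood of $0$ and $s\mapsto\g_U(s)$ is locally injective.
\item[d)] \emph{Unicity.} Every element of $\GG$ is of the form $\g_U(s)$.
\item[e)] \emph{Composition and inverse.} If $V$ is the image of $\g_U(s)$, then $\Dom(V)=\Dom(U)-s$, and $\g_V(t)\circ\g_U(s)=\g_U(s+t)$ for $t\in\Dom(V)$. In particular, $\g_V(-s)$ is the inverse of $\g_U(s)$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem::reading}
We depart from the printed text of~\cite{KO} in two places. Its existence axiom asks for $\Dom(U)$ to be open, where c) asks for a neighborhood of $0$. Its inverse axiom mentions an equality $\Dom(U)=-\Dom(V)$, which we do not assert; e) gives the exact relation between these two sets. Ex.~\ref{ex::open} shows that the theorem would be false if either the openness or this equality were required.
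\end{remark}

As in~\cite{KO}, for an open set $U\subset\X$ we put
$$
\Dom(U):=\bigcap_{\eta\in U}I(\eta),\qquad\g_U(s):=\phi_s|_U\quad\text{for }s\in\Dom(U),
$$
and we let $\GG_\updelta(\UU)$ be the set of all the $\g_U(s)$ with $U\subset\UU$.

\begin{theorem}\label{th::main}
Let $\updelta$ be an integrable symmetry of the analytic diffiety $\X$ that is not identically zero on any connected component (for a connected $\X$, this means $\updelta\ne0$).

i) The set $\GG_\updelta(\X)$ consists of diffiety isomorphisms and satisfies a), c), d) and e).

ii) There is a dense open set $\UU\subset\X$, invariant under $\phi$, on which $\GG_\updelta(\UU)$ is a one parameter pseudogroup.
\end{theorem}
\begin{proof}
i) The $\g_U(s)$ are diffiety isomorphisms between open sets by th.~\ref{th::morphism}. Property d) and the stability under restriction hold by definition. Property e) and the rest of a) follow from~\eqref{eq::group}. Since a nonempty interval invariant under a nonzero translation is $\R$, \eqref{eq::group} also shows that
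\begin{equation}\label{eq::period}
\phi_s(\eta)=\phi_{s'}(\eta)\text{ with }s\ne s'\quad\Longrightarrow\quad I(\eta)=\R\ \text{ and }\ \phi_{s-s'}(\eta)=\eta.
\end{equation}
For c), take $U$ as in prop.~\ref{prop::local}, so that $J\subset\Dom(U)$. By the identity theorem, some $\updelta w$ is nonzero at some $\xi\in U$. There is then $\epsilon>0$ such that $\phi_t(\xi)\ne\xi$ for $0<|t|<\epsilon$. By~\eqref{eq::period}, $\g_U(s)\ne\g_U(s')$ for $0<|s-s'|<\epsilon$.

ii) Let $C$ be the interior of $\{\eta\mid I(\eta)=\R\}$, and $\UU:=C\cup(\X\setminus\overline C)$. This set is open and dense. It is invariant, because the $\phi_s$ are homeomorphisms between open sets that preserve the condition $I(\eta)=\R$. So only b) remains to be checked.

Let $g$ be defined on a connected open set $U\subset\UU$, covered by nonempty open sets $U_\lambda$ on which $g=\phi_{s_\lambda}$. Either $U\subset C$ or $U\cap C=\emptyset$. In the first case, any one of the $\phi_{s_\lambda}$ is defined on the whole of $U$, and is equal to the analytic map $g$ by the identity theorem. In the second case, $s_\lambda=s_\mu$ whenever $U_\lambda$ meets $U_\mu$, since otherwise $U_\lambda\cap U_\mu\subset C$ by~\eqref{eq::period}. As $U$ is connected, all the $s_\lambda$ are then equal. In both cases $g=\g_U(s_\lambda)$.
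\end{proof}

\begin{remark}
Our maps coincide with those of~\cite[def.~2.8]{KO} wherever both are defined. Indeed, the components of the latter are analytic solutions of $\partial_sg=\updelta g$, $g(0)=w$, and so have the Taylor coefficients~\eqref{eq::Lie}. Moreover, $\X$ may be replaced above by any of its open subsets, for instance by the dense open set used in~\cite{KO}.
\end{remark}

\subsection{Examples}\label{subsec::examples}

A symmetry of $\mathbb T^m$ is determined by the $\updelta u_j$, since $\updelta u_j^{(\ell)}=\uptau^\ell\updelta u_j$. The first example illustrates the proof, and the two others account for the form of the statement.

\begin{example}
On $\mathbb T^2$, let $\updelta u_1=\dot u_2^2$ and $\updelta u_2=0$, so that we may take $e=1$. The rank of the iterates $u_1,u_2,\dot u_2^2$ drops along $\dot u_2=0$, which plays no part in prop.~\ref{prop::local}. Giving $\ddot u_2$ the value $c$, we get $D=\dot u_2^2\,\partial_{u_1}+2c\dot u_2\,\partial_{\dot u_1}$. Its flow sends $u_1$ to $u_1+s\dot u_2^2$, and this component is kept. It sends $\dot u_1$ to $\dot u_1+2sc\dot u_2$, and this component is replaced by $\uptau(u_1+s\dot u_2^2)=\dot u_1+2s\dot u_2\ddot u_2$.
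\end{example}

\begin{example}\label{ex::open}
On $\mathbb T^1$, let $\updelta u=u^2$. Then $u\circ\phi_s=u/(1-su)$ and $I(\eta)=\{s\mid s\,u(\eta)<1\}$. If an open set $U$ meets $\{u>0\}$, the supremum $b\in\left]0,\infty\right]$ of $u$ on $U$ is not attained. So $\Dom(U)$ has the greatest element $1/b$, with $1/\infty=0$, and is not open. For $U=\{1<u<2\}$ we have $\Dom(U)=\left]-\infty,1/2\right]$, and the equality $\Dom(U)=-\Dom(V)$ already fails for $s=0$ and $V=U$.
\end{example}

\begin{example}
Locality can fail on the whole of $\X$. Let $L:=\left[1,\infty\right[\times\{0\}$, let $\X\subset\mathbb T^2$ be defined by $(u_1,u_2)\notin L$, and consider the rotation $\updelta u_1=-u_2$, $\updelta u_2=u_1$. The open set $U$ defined by $(u_1,u_2)\notin L\cup(-L)$ is connected. The map $-\mathrm{Id}:U\to U$ is equal to $\phi_\pi$ where $u_2>0$ or $u_1^2+u_2^2<1$, and to $\phi_{-\pi}$ where $u_2<0$. These open sets cover $U$. Yet $\Dom(U)=\{0\}$, so that this map is not in $\GG_\updelta(\X)$. Here, the set $\UU$ of th.~\ref{th::main} is obtained by removing $\{u_1^2+u_2^2=1\}$.
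\end{example}

\section*{Conclusion}

For an analytic control system, a bound on the order of the iterates of a symmetry is enough to write down, near any point, one vector field in finite dimension from which the flow is recovered by differentiation. The relations between the iterates need not be known, and their singularities are no obstacle. A dense open set is only needed to ensure that a map with connected domain, given locally by the flow, is given by a single value of the parameter. Since we identify functions through their Taylor series, the proof does not extend as it stands to smooth systems.

\begin{thebibliography}{99}

\bibitem{Che86}
V.~N. Chetverikov, The structure of integrable $C$-fields on infinitely prolonged equations (in Russian), \emph{Dokl. Akad. Nauk SSSR} \textbf{286} (1986), no.~1, 54--57.

\bibitem{Che91}
V.~N. Chetverikov, On the structure of integrable $\mathcal C$-fields, \emph{Differential Geom. Appl.} \textbf{1} (1991), 309--325.

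\bibitem{FLMR}
M.~Fliess, J.~L\'evine, Ph.~Martin and P.~Rouchon, A Lie--B\"acklund approach to equivalence and flatness of nonlinear systems, \emph{IEEE Trans. Automat. Control} \textbf{44} (1999), 922--937.

\bibitem{Gro}
W.~Gr\"obner, \emph{Die Lie-Reihen und ihre Anwendungen}, Deutscher Verlag der Wissenschaften, Berlin, 1960.

\bibitem{KO}
Y.~J. Kaminski and F.~Ollivier, Local integrable symmetries of diffieties, arXiv:2602.12103, 2026.

\bibitem{KLV}
I.~S. Krasil'shchik, V.~V. Lychagin and A.~M. Vinogradov, \emph{Geometry of Jet Spaces and Nonlinear Partial Differential Equations}, Gordon and Breach, New York, 1986.

\bibitem{Lee}
J.~M. Lee, \emph{Introduction to Smooth Manifolds}, second edition, Springer, New York, 2013.

\bibitem{Lie}
J.~Merker, Theory of Transformation Groups, by S.~Lie and F.~Engel (Vol.~I, 1888). Modern presentation and English translation, arXiv:1003.3202, 2010.

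\bibitem{Nar}
R.~Narasimhan, \emph{Analysis on Real and Complex Manifolds}, North-Holland, Amsterdam, 1985.

\bibitem{TCD}
V.~Tryhuk, V.~Chrastinov\'a and O.~Dlouh\'y, The Lie group in infinite dimension, \emph{Abstr. Appl. Anal.} (2011), article 919538, 35~pp.

\end{thebibliography}

\end{document}
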